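# A Short Consistency Proof for Personalized Plans with Multiple Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Siriwardhana, Zhao, Datta and Kulasekera choose among $K$ treatments by estimating the probability that each gives the largest response, conditionally on a patient score. We give a short, self-contained proof of their consistency theorem. The error of their estimator is at most the sum of the errors of $K$ weighted empirical distribution functions. Each of these is controlled by Chebyshev's inequality, after bracketing between averages of independent variables. No $U$-statistic theory is needed.

**Key Words:** Conditional distribution functions; Estimated scores; Personalized treatments; Single Index Models

## 1. Introduction

Choosing a treatment from a patient's covariates often requires a comparison of more than two options. In *Personalized Plans with Multiple Treatments*, Siriwardhana, Zhao, Datta and Kulasekera (henceforth SZDK) reduce the covariates to a score built from Single Index Models. They then estimate the conditional probability that each treatment beats all the others, using a $K$-sample analogue of the conditional $U$-statistics of Stute (1991). Their Theorem 1 says that this estimator is consistent, even though the scores are fitted on the same data.

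Their proof first treats known scores, bounding a variance through the overlap patterns of pairs of $K$-tuples. It then passes to fitted scores using order statistics, an additional assumption on empirical distribution functions, and $2^K$ shifted grids in $K$ dimensions. This is the only proof of the theorem that we know. Our comparisons and numbering refer to their manuscript; we have not seen the text of the related journal article (Siriwardhana et al., 2019). Dony and Mason (2008) and Derumigny (2019) give further theory for conditional $U$-statistics, with one sample and observed conditioning variables.

In this note we reduce the problem to one treatment arm by a deterministic inequality, before taking any limit. This removes the covariance calculations, the order statistics, the grids and the additional assumption.

The ingredients are classical. Birnbaum and McCarty (1958) bound the error of the Mann–Whitney statistic by the errors of two empirical distribution functions. Weighted versions of such functions are studied by Stone (1977) and Stute (1986). They have been plugged into conditional ROC curves (see Pardo-Fernández et al., 2014) and conditional rank correlations (Gijbels et al., 2011). We also use the mean and variance calculation of Parzen (1962), the two-sided Fatou argument of Pratt (1960), and Pólya's passage from pointwise to uniform convergence. Requiring the first-stage error to be smaller than the bandwidth is familiar from Mammen et al. (2012) and Wu et al. (2026). Our contribution is to combine these devices into a direct proof of the theorem of SZDK.

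Section 2 describes the procedure and states the results. Section 3 gives an example showing that exceptional covariate values must be excluded, and Section 4 is a discussion. Complete proofs are in the Appendix.

## 2. Treatment Selection

We use the setting of SZDK. Arm $k=1,\dots,K$ supplies observations

$$Y_{kj}=g_k(\beta_k'X_{kj})+\epsilon_{kj},\qquad j=1,\dots,n_k.$$

With $N=\sum_k n_k$, each $n_k/N$ has a positive limit. The covariates are iid copies of a vector $X$ with support $\mathcal X$. The errors are iid with distribution function $F_\epsilon$ and, as in formula (12) of SZDK, independent of the covariates. Put

$$S_k(x)=g_k(\beta_k'x)-\max_{l\ne k}g_l(\beta_l'x),\qquad S(x)=\max_kS_k(x),\qquad \delta(x)=\arg\max_kS_k(x),$$

with ties broken in any way. The patient score is $U=(S,\delta)$. Replacing $g_k,\beta_k$ by estimators $\hat g_k,\hat\beta_k$ gives $\hat S_k,\hat S,\hat\delta$ and $\hat U$. At most one of the $S_k(x)$ is positive, so

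$$S_d(x)>0\ \Longrightarrow\ \delta(x)=d\ \Longrightarrow\ S(x)=S_d(x). \tag{1}$$

The same implications hold with hats.

For distribution functions $H_1,\dots,H_K$, let

$$\Psi_i(H_1,\dots,H_K)=P\Big[Z_i>\max_{k\ne i}Z_k\Big],\qquad Z_k\sim H_k\text{ independent}.$$

The target at a score $u$ is

$$p_i(u)=\Psi_i(G_1,\dots,G_K),$$

where $G_k$ is the distribution function of a response in arm $k$ given $U=u$.

For a new covariate value $x_0\in\mathcal X$, write $u_0=U(x_0)=(s_0,d_0)$ and $\hat u_0=\hat U(x_0)=(\hat s_0,\hat d_0)$. Given a kernel $w\ge0$ with $\int w=1$ and bandwidths $h_k$, set

$$W_{kj}=w\Big(\frac{\hat s_0-\hat S(X_{kj})}{h_k}\Big)\,I[\hat\delta(X_{kj})=\hat d_0].$$

The estimator of SZDK is

$$\hat p_i(\hat u_0)=\frac{\sum_{j_1,\dots,j_K}I[Y_{ij_i}>\max_{k\ne i}Y_{kj_k}]\prod_kW_{kj_k}}{\sum_{j_1,\dots,j_K}\prod_kW_{kj_k}}, \tag{2}$$

which we take to be zero if the denominator vanishes. The selected treatment $\hat k^*$ maximizes (2) over $i$.

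### 2.1 Theoretical Properties

Let $T=(g_1(\beta_1'X),\dots,g_K(\beta_K'X))$. We keep the assumptions of SZDK and their numbering.

**Assumption 1.** The score $(S(X),\delta(X))$ has a bounded density $f(s,d)$.

**Assumption 2.** The kernel $w$ is Riemann integrable and vanishes outside some interval $[-c,c]$. It is also symmetric, of finite variation and bounded away from zero at the origin, and its derivative is bounded.

**Assumption 3.** The vector $T$ has a continuous density $f_T$.

**Assumption 4.** The error distribution has a continuous density that is positive at zero.

A statement at a single score requires a definite version of the conditional distributions. Fix $d$. For $s\in\mathbb R$ and $z=(z_k)_{k\ne d}$, define $t(s,z)\in\mathbb R^K$ by $t_k=z_k$ for $k\neq d$ and $t_d=s+\max_{k\ne d}z_k$. For $-\infty<y\le\infty$, put

$$m_k(s,y)=\int F_\epsilon\big(y-t_k(s,z)\big)\,f_T(t(s,z))\,dz. \tag{3}$$

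For fixed $z$, the substitution $s\mapsto t_d$ is a translation. Hence, for Borel sets $B$,

$$P[S_d(X_{kj})\in B,\ Y_{kj}\le y]=\int_Bm_k(s,y)\,ds. \tag{4}$$

In view of (1) and (4), at $u=(s,d)$ with $s>0$ we take

$$f(s,d)=m_k(s,\infty),\qquad G_k(y)=m_k(s,y)/f(s,d),$$

the latter when $0<f(s,d)<\infty$. This gives the version of $p_i$ used by SZDK in their formula (12). Each $G_k$ is a mixture of translates of $F_\epsilon$, and is therefore continuous.

The first lemma is the ordering result of SZDK. It identifies the best treatment and is not used in proving the theorem.

**Lemma 1.** *Under Assumptions 3 and 4, if $u=(s,d)$ has $s>0$ and $0<f(s,d)<\infty$, then $p_d(u)>p_k(u)$ for all $k\ne d$.*

Consistency also requires a condition on the fitted models.

**Assumption 5.** The bandwidths satisfy $h_k\propto N^{-1/5}$, and

$$\Delta:=\max_k\sup_{x\in\mathcal X}\big|\hat g_k(\hat\beta_k'x)-g_k(\beta_k'x)\big|=O_p(N^{-2/5}\log N).$$

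Call $x_0$ *regular* if $s_0>0$, $0<f(s_0,d_0)<\infty$, and $s_0$ is a Lebesgue point of $f(\cdot,d_0)$, meaning that

$$\frac1h\int_{s_0-h}^{s_0+h}|f(s,d_0)-f(s_0,d_0)|\,ds\to0\qquad(h\downarrow0). \tag{5}$$

**Theorem 1.** *Under Assumptions 1–5, almost every realization $x_0$ of $X$ is regular. At every regular $x_0$,*

$$\hat p_i(\hat u_0)-p_i(u_0)=o_p(1),\qquad i=1,\dots,K,$$

*as $N\to\infty$.*

Together with Lemma 1, this gives $P[\hat k^*=d_0]\to1$, so the best treatment is selected with probability tending to one.

**Remark 1.** Regularity makes explicit, in weaker form, what SZDK use about $x_0$. Their proof of Theorem 1 invokes $s_0>0$, and their Lemma 2 assumes that $f(\cdot,d_0)$ is positive near $s_0$. Their kernel limits rest on continuity of $f(\cdot,d_0)$, which implies (5). This continuity is automatic when $T$ is bounded, for example with compact $\mathcal X$ and continuous links: $f_T$ then has compact support, and dominated convergence applies to (3). For unbounded $T$, Section 3 shows that the conclusion can fail if (5) is omitted.

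**Remark 2.** The proof does not use Assumption 1 or the second sentence of Assumption 2, so it also covers the uniform kernel in the simulations of SZDK. From Assumption 4 it uses only continuity of $F_\epsilon$. From Assumption 5 it uses only

$$h_k\to0,\qquad n_kh_k\to\infty,\qquad \Delta=o_p(h_k). \tag{6}$$

The fitted models may depend on the data in any way.

## 3. An Example

This section explains the role of (5) and is not needed for the proof. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Take $K=2$, standard normal errors, and $X=(D,V)$ with the continuous density

$$\tfrac12\phi(s)\big\{\phi(v)+\phi(v-|s-1|^{-1})\big\},$$

where the second term is zero at $s=1$. Let $T=(D+V,V)$, let the fitted models be exact, and take $h_1=h_2=h=N^{-1/5}$ with any kernel satisfying Assumption 2. Then Assumptions 1–5 hold.

At $x_0=(1,0)$ we have $u_0=(1,1)$. Here $f(1,1)=\phi(1)/2$, whereas $f(s,1)=\phi(s)$ for all other $s>0$. Thus (5) is the only part of regularity that fails. The distributions $G_1$ and $G_2$ are $N(1,2)$ and $N(0,2)$, so $p_1(u_0)=\Phi(1/2)\approx0.691$.

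Let $A_N$ and $B_N$ be the numerator and denominator of (2) for $i=1$, each divided by $n_1n_2h^2$. For large $N$, $B_N$ is a product of two kernel estimators of the density of $D$ at $1$. Each has mean tending to $\phi(1)$ and variance $O(1/(Nh))$, so $B_N\to\phi(1)^2$ in $L^1$. Since $A_N=\hat p_1B_N$ and $0\le\hat p_1\le1$, we get $EA_N=\phi(1)^2E\hat p_1+o(1)$.

On the other hand, conditioning on $D$ and on the mixture component in each arm gives

$$EA_N=\iint w(a)w(b)\phi(1-ha)\phi(1-hb)\,\frac14\sum_{e,e'\in\{0,1\}}\Phi\Big(\frac{1-ha}{2}+\frac{e}{2h|a|}-\frac{e'}{2h|b|}\Big)\,da\,db.$$

The sum tends to $\Phi(1/2)+1+I[|a|<|b|]$ for almost every $(a,b)$. By dominated convergence and symmetry,

$$E\hat p_1(\hat u_0)\to\tfrac14\Phi(1/2)+\tfrac38\approx0.548.$$

As $\hat p_1$ is bounded, it cannot converge in probability to $p_1(u_0)$. Redefining the target by continuity does not help, because the same conditioning gives

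$$\lim_{s\to1}p_1(s,1)=\tfrac12\Phi(1/2)+\tfrac14\approx0.596.$$

In particular, the continuity assertion in Lemma 1 of SZDK needs a further condition, such as boundedness of $T$.

## 4. Discussion

The proof uses two features of the estimator. Its weights factor across arms, and the event that one arm wins restricts each response to a half-line when the other responses are fixed. As a result, the probabilistic part of the argument involves one arm at a time, whatever the number of treatments.

The factorization also helps in computation. With $\hat G_k$ the weighted empirical distribution function of arm $k$, defined in the Appendix,

$$\hat p_i(\hat u_0)=\int\prod_{k\ne i}\hat G_k(y-)\,d\hat G_i(y).$$

For fixed $K$ and given weights, this can be evaluated exactly in $O(N\log N)$ operations by sorting the responses. The subsampling approximation that SZDK use for their four-arm trial can therefore be avoided.

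## Bibliography

Birnbaum, Z. W. and McCarty, R. C. (1958). A distribution-free upper confidence bound for Pr{Y < X}, based on independent samples of X and Y. *Ann. Math. Statist.* 29, 558–562.

Derumigny, A. (2019). Estimation of a regular conditional functional by conditional U-statistics regression. arXiv:1903.10914.

Dony, J. and Mason, D. M. (2008). Uniform in bandwidth consistency of conditional U-statistics. *Bernoulli* 14, 1108–1133.

Gijbels, I., Veraverbeke, N. and Omelka, M. (2011). Conditional copulas, association measures and their applications. *Comput. Statist. Data Anal.* 55, 1919–1932.

Mammen, E., Rothe, C. and Schienle, M. (2012). Nonparametric regression with nonparametrically generated covariates. *Ann. Statist.* 40, 1132–1170.

Pardo-Fernández, J. C., Rodríguez-Álvarez, M. X. and Van Keilegom, I. (2014). A review on ROC curves in the presence of covariates. *REVSTAT* 12, 21–41.

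Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* 33, 1065–1076.

Pratt, J. W. (1960). On interchanging limits and integrals. *Ann. Math. Statist.* 31, 74–77.

Siriwardhana, C., Zhao, M., Datta, S. and Kulasekera, K. B. (n.d.). Personalized plans with multiple treatments. Manuscript, University of Louisville.

Siriwardhana, C., Zhao, M., Datta, S. and Kulasekera, K. B. (2019). A probability based method for selecting the optimal personalized treatment from multiple treatments. *Stat. Methods Med. Res.* 28, 749–760.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5, 595–620.

Stute, W. (1986). Conditional empirical processes. *Ann. Statist.* 14, 638–647.

Stute, W. (1991). Conditional U-statistics. *Ann. Probab.* 19, 812–825.

Wu, J., Bonvini, M., Kennedy, E. H., Brand, J. E. and Xie, Y. (2026). On regression with estimated covariates and conditional effects given the propensity score. arXiv:2607.27685.

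## Appendix

Besides Fatou's lemma, dominated convergence and Chebyshev's inequality, we use two textbook theorems of Lebesgue. A Riemann integrable function is bounded and almost everywhere continuous. For an integrable function, almost every point is a Lebesgue point.

**Proof of Lemma 1.** For $l\ne d$ we have $t_d(s,z)\ge t_l(s,z)+s$, so (3) gives

$$G_l(y)\ge G_d(y+s)\ge G_d(y).$$

If $Z\sim G_d$, then $G_d(Z)$ is uniform, so it almost surely avoids zero and the countably many levels at which $G_d$ is flat. Hence $G_l(y)>G_d(y)>0$ for $G_d$-almost every $y$. With $Q=\prod_{l\ne d,k}G_l$, it follows that

$$p_d(u)=\int G_kQ\,dG_d>\int G_dQ\,dG_d\ge\int G_dQ\,dG_k=p_k(u).$$

The second inequality holds because $G_dQ$ is nondecreasing and $G_d\le G_k$. ∎

The theorem needs one intermediate result, about a single arm. Define

$$\hat m_k(y)=\frac1{n_kh_k}\sum_{j=1}^{n_k}W_{kj}\,I[Y_{kj}\le y].$$

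**Lemma 2.** *Under Assumptions 2–5, let $x_0$ be regular and take $d=d_0$ in (3). Then $\hat m_k(y)\to m_k(s_0,y)$ in probability, for each $k$ and each $y\in(-\infty,\infty]$.*

**Proof.** Fix $k$ and $y$, drop the subscript $k$, and write $m(s)=m_k(s,y)$ and $f(s)=f(s,d)$.

*True scores.* Both $m$ and $f-m$ are integrals of nonnegative functions that are continuous in $s$; for $f-m$, replace $F_\epsilon$ by $1-F_\epsilon$ in (3). Fatou's lemma, applied to each, gives

$$-o(1)\le m(s)-m(s_0)\le f(s)-f(s_0)+o(1)\qquad(s\to s_0).$$

By (5), $s_0$ is therefore a Lebesgue point of $m$.

Put $\xi_j=(s_0-S_d(X_j))/h$. For a bounded Borel function $v\ge0$ with bounded support, let

$$M(v)=\frac1{nh}\sum_jv(\xi_j)\,I[Y_j\le y].$$

The summands are iid. By (4), (6) and the Lebesgue point property,

$$EM(v)=\int v(a)\,m(s_0-ha)\,da\to m(s_0)\int v,\qquad \operatorname{Var}M(v)\le\frac{\|v\|_\infty\,EM(v)}{nh}\to0.$$

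Chebyshev's inequality gives

$$M(v)\to m(s_0)\int v\quad\text{in probability}. \tag{7}$$

*Fitted scores.* Fix $0<\eta<1$, and take $N$ so large that $s_0>(c+1)h$. We work on the event $4\Delta<\eta h$, whose probability tends to one by (6).

Since $|\hat S_d-S_d|\le2\Delta$ on $\mathcal X$, we have $\hat S_d(x_0)>ch$. By (1), $\hat u_0=(\hat S_d(x_0),d)$. Moreover,

$$W_j=w(\hat\xi_j),\qquad\text{where }\ \hat\xi_j=\big(\hat S_d(x_0)-\hat S_d(X_j)\big)/h.$$

Indeed, this follows from (1) if $\hat\delta(X_j)=d$. Otherwise $\hat S_d(X_j)\le0$, so $\hat\xi_j>c$ and both sides vanish.

Let $w_\eta^-(a)$ and $w_\eta^+(a)$ be the infimum and supremum of $w$ over $(a-\eta,a+\eta)$. These functions are semicontinuous, hence Borel. They are bounded by $\|w\|_\infty$ and vanish outside $[-c-1,c+1]$. Since $|\hat\xi_j-\xi_j|\le4\Delta/h<\eta$ for every $j$,

$$M(w_\eta^-)\le\hat m(y)\le M(w_\eta^+).$$

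By (7), the two bounds converge in probability to $m(s_0)\int w_\eta^-$ and $m(s_0)\int w_\eta^+$. As $\eta\downarrow0$, both $w_\eta^\pm$ tend to $w$ at its continuity points, so $\int w_\eta^\pm\to1$ by dominated convergence. Since $\eta$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 1.** Because $T$ has a density, $S(X)>0$ almost surely. For each $d$, the set of $s>0$ at which $f(s,d)$ is zero or infinite, or which are not Lebesgue points, has measure zero under $f(s,d)\,ds$. Thus almost every $x_0$ is regular.

Fix a regular $x_0$. By Lemma 2, $\hat m_k(\infty)\to f(s_0,d_0)>0$ in probability. With probability tending to one, we may therefore define, for every $k$, the distribution function

$$\hat G_k(y)=\hat m_k(y)/\hat m_k(\infty).$$

It puts mass $W_{kj}/\sum_lW_{kl}$ on the observation $Y_{kj}$. The denominator of (2) equals $\prod_k\sum_lW_{kl}$, so

$$\hat p_i(\hat u_0)=\Psi_i(\hat G_1,\dots,\hat G_K).$$

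When all variables except $Z_k$ are fixed, the event $Z_i>\max_{l\ne i}Z_l$ says that $Z_k$ lies in a certain half-line or in the empty set. Replacing $\hat G_k$ by $G_k$ thus changes $\Psi_i$ by at most $\|\hat G_k-G_k\|_\infty$, whatever its other arguments are. Making these replacements one at a time gives

$$|\hat p_i(\hat u_0)-p_i(u_0)|\le\sum_{k=1}^K\|\hat G_k-G_k\|_\infty. \tag{8}$$

Finally, fix $k$ and an integer $L\ge2$. Since $G_k$ is continuous, there are points $y_l$ with $G_k(y_l)=l/L$ for $0<l<L$. By monotonicity and then Lemma 2,

$$\|\hat G_k-G_k\|_\infty\le\frac1L+\max_{0<l<L}|\hat G_k(y_l)-G_k(y_l)|=\frac1L+o_p(1).$$

As $L$ is arbitrary, the right side of (8) is $o_p(1)$. ∎
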